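\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{condition}[theorem]{Condition}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\I}{\mathcal{I}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\dist}{dist}

\title{A Short Proof of Asymptotic Normality and Coverage\\
for the $\ell_2$ Expected Calibration Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Expected Calibration Error (ECE) measures how far predicted probabilities are from the frequencies they claim to describe. Sun, Chaudhari, Barnett and Dobriban showed that a debiased binned estimator of the squared top-1-to-$k$ ECE is asymptotically normal, at one rate for calibrated models and at another for mis-calibrated ones, and built a confidence interval from the two limits. Their proof Poissonizes the sample size and returns to a fixed sample by Fourier inversion. We give a short proof in which the sample size stays fixed. For a calibrated model, it is enough to condition on the bin labels. For a mis-calibrated model, a one-line leave-one-out identity and the Efron--Stein inequality reduce the problem to the i.i.d.\ central limit theorem. Neither argument needs the original smoothness assumption. Coverage of the ECE itself, as opposed to the mean of the estimator, requires a mild condition that is missing from the original statement. We give a counterexample, and prove coverage under the necessary and sufficient condition.
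\end{abstract}

\tableofcontents

\section{Introduction}

When a classifier informs a decision, its predicted probabilities can matter as much as its predicted labels. The classifier is \emph{calibrated} if the events to which it assigns probability $p$ occur with frequency $p$. The $\ell_2$ Expected Calibration Error (ECE) is the root mean square gap between the two. It has to be estimated from a finite test set, so a reported value needs an error bar.

Sun, Chaudhari, Barnett and Dobriban \cite{sun} supplied one. They group the $n$ predictions into bins of volume $w$ and combine within-bin $U$-statistics into an estimator $T_{m,n}$ of the squared ECE. Their main result is that
\[
n\sqrt w\,T_{m,n}\xrightarrow{d}\N(0,\sigma_0^2)
\qquad\text{or}\qquad
\sqrt n\,(T_{m,n}-\E T_{m,n})\xrightarrow{d}\N(0,\sigma_1^2),
\]
according as the model is calibrated or not, and that an interval based on these limits has asymptotically exact coverage.

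The obstacle is that the bin counts are dependent. The proof in \cite{sun} makes them independent by drawing a Poisson number of observations, and proves a joint limit theorem for the statistic and the sample size. It then conditions on the sample size by Fourier inversion. This step requires a splitting of the statistic, a dominating function integrated by Bessel asymptotics, and a lemma of Le Cam to undo the splitting. The variance estimator is treated by a separate series of moment expansions.

The proof given here needs none of these steps. Our contributions are as follows.
\begin{itemize}
\item We prove both limit laws, the consistency of the variance estimator, and the coverage of $\E T_{m,n}$, for the same estimator and under weaker conditions. Apart from the law of large numbers and the central limit theorem for i.i.d.\ variables, we quote only the Berry--Esseen and Efron--Stein inequalities.

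\item The proof rests on three observations.
\begin{enumerate}
\item Once we know which observation lies in which bin, the bins are independent. For a calibrated model their contributions are also centered, so no conditioning has to be undone.
\item Deleting one observation changes $nT_{m,n}$ by an explicit amount, which is close to a fixed function $h$ of that observation alone; see \eqref{loo}. Hence $T_{m,n}$ fluctuates like the sample mean of $h$.
\item The variance estimator of \cite{sun} is exactly the empirical variance of the plug-in values of $h$. Its consistency therefore needs no new calculation.
\end{enumerate}

\item We settle two points in the original statements. We prove that $\sigma_1^2>0$, which is asserted in \cite{sun} without an argument. We also show that \cite[Theorem 3.9]{sun}, on coverage of the ECE itself, can fail when the expected bin counts grow very slowly (Remark \ref{counter}). We prove its conclusion in every case in which it is true.
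\end{itemize}

\subsection{Related Work}

To our knowledge, the only earlier proof of these results is the one in \cite{sun}. The general techniques that we use are known, and we indicate their sources below.

\paragraph{Calibration Metrics.}
Debiased binned estimators of the squared calibration error were studied by Kumar, Liang and Ma \cite{kumar} and by Lee, Huang, Hassani and Dobriban \cite{lee}. The estimator, the variance formulas and the interval considered here are all from \cite{sun}. Chatterjee and Barber \cite{chatterjee} recently proposed a rank-based statistic for binary outcomes, and obtained its normal limit for calibrated models by a martingale argument.

\paragraph{Limit Laws of Nonparametric Estimators.}
The Poissonization argument of \cite{sun} extends that of Beirlant and Gy\"orfi \cite{beirlant}. Conditioning on bin labels to obtain independent summands is the method of Robins, Li, Tchetgen Tchetgen and van der Vaart \cite{robins}, and we borrow it for calibrated models. We do not use their theorem, which concerns deterministic kernels, whereas the weights in $T_{m,n}$ are random. The squared ECE is the second moment of a regression function, and our $h$ is, up to centering, the familiar influence function of that functional; see Doksum and Samarov \cite{doksum}. Gy\"orfi and Walk \cite{gyorfi} proved asymptotic normality for a different partitioning estimator of it.

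\paragraph{Linearization by Perturbing One Observation.}
The Efron--Stein inequality \cite{efron,blm} is an established way to show that a statistic is close to an i.i.d.\ sum; see, for example, the analysis of cross-validation by Bayle, Bayle, Janson and Mackey \cite{bayle}. Deriving a central limit theorem from the limiting effect of one added point is also standard in geometric probability \cite{penrose}. What we add is the observation that this effect has a simple closed form for $T_{m,n}$, random weights included.

\subsection{Notation}
We write $\|\cdot\|_p$ for the $\ell_p$ norm and $\|\cdot\|=\|\cdot\|_2$. The standard normal distribution function is $\Phi$, and $z_\alpha=\Phi^{-1}(1-\alpha)$. The letter $\kappa$ stands for a finite deterministic constant that is independent of $m$ and $n$ and may change from line to line. The same applies to constants in $O(\cdot)$. All limits are taken as $n\to\infty$ with $m=m(n)\to\infty$, and the data distribution is fixed.

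\section{Formulation}

We recall the setting of \cite{sun} in lighter notation.

\subsection{Top-1-to-\texorpdfstring{$k$}{k} Calibration Error}
Fix a probabilistic classifier with $K\ge2$ classes, and fix $1\le k\le K$. For a random labeled input, let $Z\in\R^k$ list the $k$ largest predicted probabilities in non-increasing order. Let $Y\in\{0,1\}^k$ indicate which of the corresponding classes, if any, is the true one. Then $Z$ takes values in
\[
\Delta=\Bigl\{z\in\R^k:\ z_1\ge\dots\ge z_k\ge0,\ \ k/K\le\textstyle\sum_j z_j\le1\Bigr\}.
\]
The affine hull $H$ of $\Delta$ is $\R^k$ if $k<K$, and is the hyperplane $\sum_jz_j=1$ if $k=K$. In both cases $Y\in H$. Volumes, integrals and boundaries are taken relative to $H$.\footnote{For $k=K$, one may instead leave $Z$ unsorted and let $\Delta$ be the whole probability simplex. The proofs are unchanged.} Define
\[
U=Y-Z,\qquad F(z)=\E[U\mid Z=z],\qquad
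\theta=\mathrm{ECE}_{1:k}^2=\E\|F(Z)\|^2.
\]
Note that $\|U\|^2\le2$. The model is top-1-to-$k$ calibrated when $\theta=0$.

\subsection{Estimating the Calibration Error}
For $k<K$, divide $\R^k$ into the half-open grid cubes of side $1/(mK)$. For $k=K$, divide the probability simplex into the $m^{K-1}$ simplices of \cite{lee}. We use only that these cells are disjoint, cover $\Delta$, and have a common volume $w$, diameters $O(1/m)$, and boundaries of volume zero. The \emph{bins} $B_1,\dots,B_\ell$ are the cells of positive probability; the other cells almost surely receive no data. Put
\[
p_i=P(Z\in B_i),\qquad \zeta_i=\E[U\mid Z\in B_i].
\]

The data are i.i.d.\ copies $(Z^{(a)},U^{(a)})$, $1\le a\le n$, of $(Z,U)$. Let $\I_i=\{a:Z^{(a)}\in B_i\}$ and $N_i=|\I_i|$. The debiased estimator is
\begin{equation}\label{estimator}
T_{m,n}=\frac1n\sum_{i=1}^{\ell}W_i,\qquad
W_i=\frac1{N_i-1}\sum_{a\ne b\in\I_i}U^{(a)\top}U^{(b)},
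\end{equation}
where the inner sum is over ordered pairs, and $W_i=0$ if $N_i\le1$.

\subsection{Confidence Interval}
The two limiting variances are
\begin{align}
\sigma_0^2&=2\int_\Delta\bigl(\|z\|_2^2-2\|z\|_3^3+\|z\|_2^4\bigr)\,dz,\label{sigma0}\\
\sigma_1^2&=\Var\bigl(\|F(Z)\|^2\bigr)+4\,\E\bigl[F(Z)^\top\Cov(U\mid Z)F(Z)\bigr].\label{sigma1}
\end{align}
For a nonempty bin, let $\bar U_i$ and $\hat\Sigma_i$ be the empirical mean and covariance matrix, with divisor $N_i$, of $(U^{(a)})_{a\in\I_i}$. With sums over nonempty bins, the plug-in estimator of $\sigma_1^2$ is
\begin{equation}\label{sigmahat}
\hat\sigma_1^2=\sum_i\frac{N_i}{n}\|\bar U_i\|^4-\Bigl(\sum_i\frac{N_i}{n}\|\bar U_i\|^2\Bigr)^2
+4\sum_i\frac{N_i}{n}\,\bar U_i^\top\hat\Sigma_i\bar U_i.
\end{equation}

Fix $\alpha\in(0,1)$. Write $T^+=\max\{T_{m,n},0\}$ and $\tau=\hat\sigma_1/\sqrt n$, and set
\begin{equation}\label{endpoints}
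\gamma_+=T^++z_{\alpha/2}\tau,\qquad
\gamma_-=\begin{cases}
T^+-z_{\alpha/2}\tau,&\text{if }T^+/2\ge z_{\alpha/2}\tau,\\
\max\{0,T^+-z_\alpha\tau\},&\text{if }T^+/2<z_\alpha\tau,\\
T^+/2,&\text{otherwise.}
\end{cases}
\end{equation}
The adjusted confidence interval $C_{m,n}$ of \cite[Algorithm 1]{sun} consists of the positive points of $[\gamma_-,\gamma_+]$, together with the point $0$ exactly when $n\sqrt w\,T_{m,n}<z_\alpha\sigma_0$.\footnote{In \cite{sun} this last rule is written with $T^+$ in place of $T_{m,n}$. The two rules coincide for $\alpha<1/2$. For $\alpha\ge1/2$ the rule with $T^+$ never includes zero, so the present form is needed.}

\section{Theoretical Analysis}

Statements 3.1--3.9 carry the same numbers as their counterparts in \cite{sun}. The proofs are in Appendix \ref{proofs}.

\subsection{Asymptotic Normality}

\begin{condition}[H\"older smoothness]\label{holder}
For some $0<s\le1$ and $L<\infty$, every coordinate of $F$ satisfies $|F_j(z)-F_j(z')|\le L\|z-z'\|^s$ for all $z,z'\in\Delta$.
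\end{condition}

\begin{condition}[Distribution balance]\label{balance}
The support of $Z$ is $\Delta$, and $n\min_ip_i\to\infty$.
\end{condition}

Condition \ref{holder} is assumed throughout \cite{sun}, but we need it only for Theorem \ref{coverece}. The balance condition of \cite{sun} also asks that $\max_ip_i\to0$ and $\ell\to\infty$, which we do not need to assume.

\begin{theorem}[Calibrated model]\label{calibrated}
If Condition \ref{balance} holds and $\theta=0$, then
\[
n\sqrt w\,T_{m,n}/\sigma_0\xrightarrow{d}\N(0,1).
\]
\end{theorem}

\begin{theorem}[Mis-calibrated model]\label{miscalibrated}
If Condition \ref{balance} holds and $\theta>0$, then $\sigma_1^2>0$ and
\[
\sqrt n\,(T_{m,n}-\E T_{m,n})/\sigma_1\xrightarrow{d}\N(0,1).
\]
\end{theorem}

The proofs explain the two rates. In Theorem \ref{calibrated}, $nT_{m,n}$ is a sum of $\ell$ conditionally independent terms, one for each bin. In Theorem \ref{miscalibrated}, it fluctuates like a sum of $n$ independent copies of $2F(Z)^\top U-\|F(Z)\|^2$, one for each observation.

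\subsection{Adjusted Confidence Interval}

\begin{proposition}\label{consistency}
Under Condition \ref{balance}, $\hat\sigma_1^2\to_p\sigma_1^2$.
\end{proposition}

Slutsky's theorem now gives the studentized limit.

\begin{corollary}
If Condition \ref{balance} holds and $\theta>0$, then $\sqrt n\,(T_{m,n}-\E T_{m,n})/\hat\sigma_1\xrightarrow{d}\N(0,1)$.
\end{corollary}

\begin{theorem}[Coverage of the mean]\label{covermean}
Under Condition \ref{balance}, for every $\theta\ge0$, we have $P(\E T_{m,n}\in C_{m,n})\to1-\alpha$.
\end{theorem}

To cover $\theta$ itself, the bias has to be $o(n^{-1/2})$. One part of the bias comes from the variation of $F$ within bins, and the next condition controls it.

\begin{condition}\label{fine}
With $s$ as in Condition \ref{holder}, $n^{1/(4s)}=o(m)$.
\end{condition}

The other part comes from observations that are alone in their bins, which \eqref{estimator} ignores. It equals
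\[
\beta_{m,n}=\sum_{i=1}^\ell p_i(1-p_i)^{n-1}\|\zeta_i\|^2.
\]

\begin{theorem}[Coverage of the ECE]\label{coverece}
Under Conditions \ref{holder}, \ref{balance} and \ref{fine}, for every $\theta\ge0$,
\[
P(\theta\in C_{m,n})\to1-\alpha
\quad\text{if and only if}\quad
\sqrt n\,\beta_{m,n}\to0.
\]
The latter holds if $\theta=0$, if $\ell=o(\sqrt n)$, or if $n\min_ip_i\ge\log n$ for all large $n$. If instead $\sqrt n\,\beta_{m,n}\to\infty$, then $P(\theta\in C_{m,n})\to0$.
\end{theorem}

\begin{remark}[Binning scheme]\label{counter}
In \cite[Theorem 3.9]{sun}, coverage is asserted under the three conditions alone. The term $\beta_{m,n}$ appears in the bias calculation there, but those conditions do not make it $o(n^{-1/2})$.

For a counterexample, let $K=2$ and $k=1$, let $Z$ be uniform on $[1/2,1]$, and let $P(Y=1\mid Z)=Z-1/4$. Then $F\equiv-1/4$, $\ell=m$ and $p_i=1/m$. Take $s=1$ and $m=\lceil4n/\log n\rceil$. Since $n^{1/4}=o(m)$ and $m=o(n)$, all the conditions of \cite{sun} hold. However,
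\[
\sqrt n\,\beta_{m,n}=\tfrac1{16}\sqrt n\,(1-1/m)^{n-1}=n^{1/4+o(1)}\to\infty,
\]
so the coverage tends to zero. By Theorem \ref{coverece}, no such failure occurs when the smallest expected bin count grows like a power of $n$.
\end{remark}

\section{Discussion}

Poissonization is not needed for the limit theory of the debiased binned ECE estimator. For a calibrated model, the random bin counts have no effect on the conditional mean and a vanishing effect on the normalized conditional variance. For a mis-calibrated model they do contribute to the variance, and the leave-one-out identity accounts for that contribution automatically.

As in \cite{sun}, the limits hold for a fixed distribution. We make no claim of uniform coverage as $\theta$ approaches zero. We also do not revisit the supplementary finite-sample bounds in \cite{sun}, which concern the Poissonized estimator.

\appendix
\section{Proofs}\label{proofs}

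Condition \ref{balance} is in force throughout. We use two textbook inequalities.
\begin{itemize}
\item \textbf{Berry--Esseen} \cite[Section XVI.5]{feller}. If $\xi_1,\dots,\xi_\ell$ are independent and centered, and $v^2=\sum_i\E\xi_i^2\in(0,\infty)$, then $|P(\sum_i\xi_i\le x)-\Phi(x/v)|\le6v^{-3}\sum_i\E|\xi_i|^3$ for all $x$.
\item \textbf{Efron--Stein} \cite[Theorem 3.1]{blm}. If $R,R_1,\dots,R_n$ are square-integrable functions of $n$ independent observations, and $R_a$ does not depend on the $a$-th observation, then $\Var R\le\sum_a\E(R-R_a)^2$.
\end{itemize}

\paragraph{Notations.}
Let $J_a$ be the index of the bin containing $Z^{(a)}$, and let $J=(J_1,\dots,J_n)$. Given $J$, the sets $\I_i$ are fixed and the $U^{(a)}$ are independent. For $a\in\I_i$, the conditional law of $U^{(a)}$ is that of $U$ given $Z\in B_i$, whose mean is $\zeta_i$.

\subsection{Preliminary Calculations}

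Define $h(x,u)=2x^\top u-\|x\|^2$, and let
\[
h_a=h\bigl(F(Z^{(a)}),U^{(a)}\bigr),\qquad
\hat h_a=h\bigl(\bar U_{J_a},U^{(a)}\bigr).
\]
The $h_a$ are bounded and i.i.d. Given $Z^{(a)}=z$, the variable $h_a$ has mean $\|F(z)\|^2$ and variance $4F(z)^\top\Cov(U\mid Z=z)F(z)$. Thus $\Var h_a=\sigma_1^2$ by \eqref{sigma1}. Put
\[
\varepsilon_m^2=\E\|F(Z^{(1)})-\zeta_{J_1}\|^2,\qquad
\delta_n=\ell/n+\varepsilon_m^2.
\]

\begin{lemma}\label{plugin}
We have $\delta_n\to0$, and $\varepsilon_m=O(m^{-s})$ under Condition \ref{holder}. Moreover, for every $a$,
\[
\E[1/N_{J_a}]\le\ell/n
\qquad\text{and}\qquad
\E(\hat h_a-h_a)^2\le\kappa\delta_n.
\]
\end{lemma}

\begin{proof}
First, $\ell/n\le1/(n\min_ip_i)\to0$. Next, $\zeta_{J_1}=\E[F(Z^{(1)})\mid J_1]$ is the best $L^2$ approximation of $F(Z^{(1)})$ that is constant on bins. So for every continuous $G:\Delta\to\R^k$,
\[
\varepsilon_m\le\bigl(\E\|F(Z)-G(Z)\|^2\bigr)^{1/2}
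+\max_i\sup_{z,z'\in B_i\cap\Delta}\|G(z)-G(z')\|.
\]
The second term tends to zero by uniform continuity. The first can be made arbitrarily small, since continuous functions are dense in $L^2$ of the law of $Z$. Under Condition \ref{holder}, the choice $G=F$ gives $\varepsilon_m=O(m^{-s})$.

The sum $\sum_a1/N_{J_a}$ counts the nonempty bins, so $\E[1/N_{J_a}]\le\ell/n$ by symmetry. Given $J$, the vector $\bar U_{J_a}$ is an average of $N_{J_a}$ i.i.d.\ vectors with mean $\zeta_{J_a}$. Hence
\[
\E\|\bar U_{J_a}-\zeta_{J_a}\|^2\le\E[2/N_{J_a}]\le2\ell/n,
\]
and therefore $\E\|\bar U_{J_a}-F(Z^{(a)})\|^2\le4\delta_n$. The last claim follows because $h$ is Lipschitz on bounded sets.
\end{proof}

\subsection{Proof of Theorem \ref{calibrated}}

Since $\theta=0$, all $\zeta_i$ vanish. Given $J$, the variables $W_1,\dots,W_\ell$ are therefore independent and centered. We apply the Berry--Esseen inequality conditionally to $n\sqrt w\,T_{m,n}=\sum_i\sqrt w\,W_i$. Note that $w\to0$, and that $\ell w\le\kappa$ because the bins lie in a fixed bounded set.

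\paragraph{Third moments.}
Let $S_i=\sum_{a\in\I_i}U^{(a)}$. For $N_i\ge2$,
\[
|W_i|=\frac{\bigl|\,\|S_i\|^2-\sum_{a\in\I_i}\|U^{(a)}\|^2\bigr|}{N_i-1}
\le\frac{2\|S_i\|^2}{N_i}+4.
\]
Expand $\|S_i\|^6=(S_i^\top S_i)^3$ as a sum of bounded terms over six indices in $\I_i$. A term has conditional mean zero if some index occurs only once, and there are $O(N_i^3)$ other terms. Thus $\E[\|S_i\|^6\mid J]\le\kappa N_i^3$, and so $\E[|W_i|^3\mid J]\le\kappa$.

\paragraph{Variance.}
As $YY^\top=\diag(Y)$ and $\E[Y\mid Z]=Z$, we have $\E[UU^\top\mid Z]=\Sigma(Z)$, where
\[
\Sigma(z)=\diag(z)-zz^\top,\qquad
\tr\bigl(\Sigma(z)^2\bigr)=\|z\|_2^2-2\|z\|_3^3+\|z\|_2^4.
\]
In particular $\sigma_0>0$, since $\Sigma(z)\ne0$ when $0<z_1<1$. Let $\Sigma_i=\E[\Sigma(Z)\mid Z\in B_i]$. Given $J$, the products $U^{(a)\top}U^{(b)}$ with $a<b$ in $\I_i$ are uncorrelated, and each has variance $\tr(\Sigma_i^2)$. Hence
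\[
\Var(W_i\mid J)=\frac{2N_i}{N_i-1}\tr(\Sigma_i^2)\quad\text{if }N_i\ge2,
\]
and $\Var(W_i\mid J)=0$ otherwise. In both cases it is within $\kappa/(N_i+1)$ of $2\tr(\Sigma_i^2)$. Since $N_i$ is binomial,
\[
\E\frac1{N_i+1}=\frac{1-(1-p_i)^{n+1}}{(n+1)p_i}\le\frac1{np_i}.
\]
So the conditional variance $v^2=w\sum_i\Var(W_i\mid J)$ satisfies
\[
\E\Bigl|v^2-2w\sum_i\tr(\Sigma_i^2)\Bigr|\le\frac{\kappa\,\ell w}{n\min_ip_i}\to0.
\]

The Riemann sum $w\sum_i\tr(\Sigma_i^2)$ is the integral of $g_m=\sum_i\tr(\Sigma_i^2)\mathbf 1_{B_i}$. Almost every $z\in\Delta$ is interior to its cell for all $m$. That cell is then a bin, because $z$ is in the support of $Z$, and so $g_m(z)\to\tr(\Sigma(z)^2)$ by continuity of $\Sigma$. If $z\notin\Delta$, then $g_m(z)=0$ for large $m$. Bounded convergence and \eqref{sigma0} give $\int g_m\to\sigma_0^2/2$. Therefore $v\to_p\sigma_0$.

\paragraph{Conclusion.}
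For each $x$, on the event $\{v>0\}$,
\[
\bigl|P(n\sqrt w\,T_{m,n}\le x\mid J)-\Phi(x/v)\bigr|
\le\kappa\,\ell w^{3/2}/v^3\le\kappa\sqrt w/v^3.
\]
Thus $P(n\sqrt w\,T_{m,n}\le x\mid J)\to_p\Phi(x/\sigma_0)$, and taking expectations proves the theorem. \qed

\subsection{Proof of Theorem \ref{miscalibrated}}

\paragraph{Deleting one observation.}
Let $D_a$ be $\sum_iW_i$ minus the same sum computed without observation $a$. Only the bin of that observation is affected. It contains $r=N_{J_a}-1$ other observations. Write $S=\sum_bU^{(b)}$ and $Q=\sum_{b\ne c}U^{(b)\top}U^{(c)}$, with sums over these $r$ observations. If $r\ge2$, then
\begin{equation}\label{loo}
D_a=\frac{Q+2S^\top U^{(a)}}{r}-\frac{Q}{r-1}
=2\Bigl(\frac Sr\Bigr)^{\!\top}U^{(a)}-\frac{Q}{r(r-1)}.
\end{equation}
Because $U$ is bounded, $Q=\|S\|^2+O(r)$ and
\[
\frac Sr=\bar U_{J_a}+O(1/r),\qquad
\frac{Q}{r(r-1)}=\|\bar U_{J_a}\|^2+O(1/r).
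\]
Hence $|D_a-\hat h_a|\le\kappa/N_{J_a}$. This also holds for $r\le1$, since then $|D_a|\le4$ and $N_{J_a}\le2$. Lemma \ref{plugin} now gives $\E(D_a-h_a)^2\le\kappa\delta_n$.

Let $R=\sum_iW_i-\sum_ah_a$, and let $R_a$ be the same expression computed without observation $a$. Then $R-R_a=D_a-h_a$, so the Efron--Stein inequality yields $\Var R\le\kappa n\delta_n=o(n)$. By the i.i.d.\ central limit theorem,
\[
\sqrt n\,(T_{m,n}-\E T_{m,n})
=\frac1{\sqrt n}\sum_{a=1}^n(h_a-\E h_a)+\frac{R-\E R}{\sqrt n}
\xrightarrow{d}\N(0,\sigma_1^2).
\]

\paragraph{Positivity of the variance.}
Suppose that $\sigma_1=0$, so that both terms in \eqref{sigma1} vanish. Then for almost every $z$ under the law of $Z$, we have $\|F(z)\|^2=\theta$, and $F(z)^\top Y$ is constant given $Z=z$. Let $A\subset H$ be the affine hull of the values that $Y$ takes with positive probability given $Z=z$. The vector $F(z)$ is orthogonal to $A$, and $z+F(z)=\E[Y\mid Z=z]$ lies in $A$. Therefore $\dist(z,A)^2=\theta$.

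There are only finitely many possibilities for $A$. For each of them, $\{z\in H:\dist(z,A)^2=\theta\}$ is the zero set of a polynomial that equals $-\theta\ne0$ on $A$, so it is closed and has volume zero. The support of $Z$ is contained in the union of these sets. This is impossible, since that support is $\Delta$. \qed

\subsection{Proof of Proposition \ref{consistency}}

Within a nonempty bin $B_i$, the numbers $\hat h_a=2\bar U_i^\top U^{(a)}-\|\bar U_i\|^2$ have empirical mean $\|\bar U_i\|^2$ and empirical variance $4\bar U_i^\top\hat\Sigma_i\bar U_i$. So \eqref{sigmahat} is their variance between bins plus their variance within bins. In other words, $\hat\sigma_1$ is the empirical standard deviation of $\hat h_1,\dots,\hat h_n$.

Let $\tilde\sigma$ be the empirical standard deviation of $h_1,\dots,h_n$. The law of large numbers gives $\tilde\sigma\to_p\sigma_1$. By the triangle inequality for standard deviations and Lemma \ref{plugin},
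\[
\E(\hat\sigma_1-\tilde\sigma)^2\le\frac1n\sum_{a=1}^n\E(\hat h_a-h_a)^2\le\kappa\delta_n\to0.
\]
Hence $\hat\sigma_1\to_p\sigma_1$. \qed

\subsection{Proofs of Theorems \ref{covermean} and \ref{coverece}}

This last step follows \cite{sun}, except that we keep the bias in exact form.

\paragraph{Bias.}
We have $\E[W_i\mid J]=(N_i-\mathbf 1\{N_i=1\})\|\zeta_i\|^2$ and $P(N_i=1)=np_i(1-p_i)^{n-1}$. Also, $\theta=\sum_ip_i\|\zeta_i\|^2+\varepsilon_m^2$ by orthogonality of conditional expectation. Thus
\begin{equation}\label{bias}
\theta-\E T_{m,n}=\varepsilon_m^2+\beta_{m,n},\qquad
0\le\beta_{m,n}\le2\min\bigl\{\ell/n,\ e^{-(n-1)\min_ip_i}\bigr\},
\end{equation}
where the two upper bounds use $P(N_i=1)\le1$ and $1-p_i\le e^{-p_i}$. In particular $\E T_{m,n}\to\theta$, by Lemma \ref{plugin}. Moreover, $\sqrt n\,\beta_{m,n}\to0$ if $\ell=o(\sqrt n)$ or if $n\min_ip_i\ge\log n$ for all large $n$.

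\paragraph{Calibrated model.}
Here $\theta=\E T_{m,n}=\beta_{m,n}=0$, and Theorem \ref{calibrated} gives
\[
P(0\in C_{m,n})=P(n\sqrt w\,T_{m,n}<z_\alpha\sigma_0)\to1-\alpha.
\]

\paragraph{Mis-calibrated model.}
By Theorem \ref{miscalibrated}, \eqref{bias} and Proposition \ref{consistency}, we have $T_{m,n}\to_p\theta>0$ and $\tau\to_p0$. So with probability tending to one, $T^+=T_{m,n}$ and the first case of \eqref{endpoints} applies. Let $t_n$ be deterministic and positive for large $n$, and put $b_n=\sqrt n\,(t_n-\E T_{m,n})/\sigma_1$. On the event just described, $t_n\in C_{m,n}$ exactly when
\[
\bigl|\sqrt n\,(T_{m,n}-\E T_{m,n})/\sigma_1-b_n\bigr|\le z_{\alpha/2}\,\hat\sigma_1/\sigma_1.
\]
Convergence of distribution functions to $\Phi$ is uniform, and $\hat\sigma_1/\sigma_1\to_p1$. Therefore
\[
P(t_n\in C_{m,n})=\psi(b_n)+o(1),\qquad
\psi(b)=\Phi(b+z_{\alpha/2})-\Phi(b-z_{\alpha/2}).
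\]
On $[0,\infty)$, the function $\psi$ is continuous and decreases strictly from $1-\alpha$ to $0$.

Taking $t_n=\E T_{m,n}$ gives $b_n=0$, which proves Theorem \ref{covermean}. Now take $t_n=\theta$, so that $b_n\ge0$. Under Conditions \ref{holder} and \ref{fine}, Lemma \ref{plugin} gives $\sqrt n\,\varepsilon_m^2=O(\sqrt n\,m^{-2s})\to0$. Hence $b_n=\sqrt n\,\beta_{m,n}/\sigma_1+o(1)$ by \eqref{bias}, which proves Theorem \ref{coverece}. \qed

\end{document}
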